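# Exactly separable hypotheses and their characterization for analyzing multi-way tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Decompositions of a model for contingency tables are usually justified by showing that the likelihood ratio statistics of the components add asymptotically under the null hypothesis. This paper determines when they add exactly, for every table. We prove that a model has an exact complement if and only if its maximum likelihood estimate is unique and satisfies one scalar identity. The complement is then unique and explicit, and no smoothness is required. For analytic models, exactness near one null distribution implies exactness for all tables. For complete symmetry, the exact decompositions correspond to the solutions of a first-order differential equation, which we solve in closed form under a condition that covers marginal moment equality in tables of every dimension. Finally, we find all order-free partitions of the statistic for a specified multinomial distribution into single degrees of freedom. They are given by trees of scores, and the classical binomial partitions are the case of two-valued scores.

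## 1 Introduction

When a model for a contingency table fits poorly, one wants to know which of its restrictions is responsible. A common approach is to write the model as an intersection $M_0=M_1\cap M_2$ and to compare the likelihood ratio goodness-of-fit statistics. The comparison is unambiguous if

$$G^2(M_0)=G^2(M_1)+G^2(M_2). \tag{1}$$

In that case, the test of either component is the same whether or not the other is assumed.

Matched data provide many such intersections. Consider an $r^T$ table with cells $\boldsymbol i=(i_1,\dots,i_T)$ and scores $u_1<\dots<u_r$. The *orbit* of a cell is the set of its permutations, and $\bar x$ denotes the result of averaging a table $x$ within each orbit. *Complete symmetry* (S) states that $\pi=\bar\pi$. *Marginal homogeneity* (MH) states that the $T$ marginal distributions agree. Put

$$W^{\rm ME}=\Big\{w:\ w_{\boldsymbol i}=\sum_{s=1}^T\gamma_su_{i_s},\ \sum_{s=1}^T\gamma_s=0\Big\}.$$

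The *marginal moment equality* (ME) model requires $\sum_{\boldsymbol i}\pi_{\boldsymbol i}w_{\boldsymbol i}=0$ for all $w\in W^{\rm ME}$. The *ordinal quasi-symmetry* (OQS) model requires $\log\pi$ to be a symmetric table plus an element of $W^{\rm ME}$. Its *Pearsonian* version (POQS) requires $\pi=\bar\pi(1+w)$ for some $w\in W^{\rm ME}$.

Okahara and Tahata (2024), extending Kateri and Agresti (2007) and Saigusa et al. (2015), embedded OQS and POQS in a family based on $f$-divergence. They proved that each member of the family, paired with ME, satisfies (1) up to $o_p(1)$ under S. Table 1 shows their results for two data sets. For POQS the sum is exact although S is rejected, and their simulations showed the same behavior.

**Table 1.** Values of $G^2$ reported by Okahara and Tahata (2024), with their sums.

| Data | S | ME | OQS | POQS | ME + OQS | ME + POQS |
|---|---|---|---|---|---|---|
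| Crossover study | 69.00 | 44.81 | 10.35 | 24.19 | 55.16 | 69.00 |
| Government spending | 49.47 | 26.07 | 24.32 | 23.40 | 50.39 | 49.47 |

The asymptotic form of (1) goes back to Aitchison (1962) and Darroch and Silvey (1963), and Lang (1996) gave sufficient conditions for partitioning joint and marginal hypotheses. The classical exact partitions are obtained by collapsing and conditioning (Irwin, 1949; Lancaster, 1949; Read, 1977).

Related identities occur in other settings. Csiszár et al. (1990) characterized the pairs of convex corners whose entropies add to the Shannon entropy, and Mykland (1995) expressed empirical likelihood as a dual likelihood. Draisma and Rodriguez (2014), proving a conjecture of Hauenstein et al. (2014), found a product relation between the solutions of the likelihood equations of two rank models; see also Rodriguez (2014). To our knowledge, no necessary and sufficient condition for (1) has been given for general models, or even for $M_0={\rm S}$.

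This paper has three aims. The first is to characterize (1) for arbitrary models, which is done in Section 2. The second is to determine the exact decompositions of S, which is done in Section 3. The third is to find all order-free partitions into single degrees of freedom (df) for a specified null distribution, which is done in Section 4. Section 5 contains examples, and Section 6 discusses the scope of the results.

## 2 Exact complement of a model

### 2.1 Arbitrary models

Number the cells $1,\dots,N$, and let $\Delta$ be the set of strictly positive probability vectors. Products, quotients and logarithms of vectors are taken cell by cell, and $x\cdot y=\sum_ix_iy_i$. A *model* is any nonempty relatively closed subset of $\Delta$. It is *linear* if it is the intersection of $\Delta$ with an affine space. For a nonnegative table $\boldsymbol n$, put

$$\ell_M(\boldsymbol n)=\sup_{\pi\in M}\boldsymbol n\cdot\log\pi,\qquad \ell=\ell_\Delta,\qquad G^2(M)=2\{\ell(\boldsymbol n)-\ell_M(\boldsymbol n)\}.$$

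We write $\ell_j$ and $\hat\pi_j$ for the maximized log-likelihood and the maximum likelihood estimate (MLE) under $M_j$.

The function $\ell_M$ is finite, convex, lower semicontinuous and homogeneous of degree one on the closed orthant. It is therefore continuous (Rockafellar, 1970, Theorem 10.2). Thus (1) holds for all integer tables, including those with empty cells, if and only if it holds for all $\boldsymbol n=p\in\Delta$. In this case we call $M_2$ an *exact complement* of $M_1$ relative to $M_0$. Since $G^2(M)$ vanishes at $p\in\Delta$ precisely when $p\in M$, an exact complement is unique and satisfies $M_1\cap M_2=M_0$.

For positive $\boldsymbol n$ the supremum is attained, and the maximizers stay locally in a compact subset of $\Delta$. By Danskin's theorem, $\ell_M$ is differentiable at $\boldsymbol n$ if and only if the maximizer $\hat\pi$ is unique, and then

$$\nabla\ell_M=\log\hat\pi. \tag{2}$$

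We say that $M$ has a *unique MLE* if this holds for all positive tables. By convexity, $\ell_M$ is then continuously differentiable.

We first ask which functions are maximized log-likelihoods. Let $h$ be continuously differentiable and homogeneous of degree one on $(0,\infty)^N$, and suppose that $\Phi=\exp\nabla h$ takes its values in $\Delta$. For $b\ge0$ we have $b\cdot\log\Phi\le\ell(b)$. Integration along a segment gives

$$h(a+b)-h(a)\le\ell(b)\qquad(a>0,\ b\ge0). \tag{3}$$

By Peano's theorem, the equation $z'=\Phi(z)$ with $z(0)=a$ has a solution. It exists for all $s\ge0$, because $\Phi$ is positive and bounded. Jensen's inequality gives

$$h(z(s))-h(a)=\int_0^s\ell(z'(\tau))\,d\tau\ \ge\ \ell(z(s)-a).$$

By (3), equality holds. As $\ell$ is strictly convex on $\Delta$, the velocity $z'$ is constant and equal to $\pi=\Phi(a)$. Hence $\Phi(a+s\pi)=\pi$ for all $s\ge0$. Since $\Phi$ is continuous and homogeneous of degree zero, letting $s\to\infty$ gives $\Phi(\pi)=\pi$. Therefore $M=\Phi(\Delta)$ is the set of fixed points of $\Phi$, and it is a model.

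Euler's identity gives $h(\boldsymbol n)=\boldsymbol n\cdot\log\Phi(\boldsymbol n)$, so that $h\le\ell_M$, and $h(\pi)=\ell(\pi)$ for $\pi\in M$. For any $\pi\in M$, (3) now yields

$$h(\boldsymbol n)\ge s\{h(\pi+\boldsymbol n/s)-h(\pi)\}\longrightarrow\boldsymbol n\cdot\log\pi\qquad(s\to\infty).$$

Thus $h\ge\ell_M$, and we have proved the following lemma.

**Lemma 1.** *Let $h$ be continuously differentiable and homogeneous of degree one on $(0,\infty)^N$, with $\sum_i\exp(\partial h/\partial n_i)=1$. Then $h=\ell_M$ for a model $M$ whose unique MLE is $\exp\nabla h$.*

The argument is the method of characteristics. Estimators that are rational functions were characterized by Huh (2014) and Duarte et al. (2021).

Now suppose that $M_0$ has a unique MLE, as every linear or log-linear model does. Equation (1) reads

$$\ell_1+\ell_2=\ell+\ell_0.$$

The right side is differentiable. Subdifferentials of finite convex functions add, so both $\ell_1$ and $\ell_2$ are differentiable. By (2), the MLEs are unique and $\hat\pi_1\hat\pi_2=p\hat\pi_0$. In particular, $p\hat\pi_0/\hat\pi_1$ sums to one.

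Conversely, suppose that $M_1$ has a unique MLE and that $p\hat\pi_0/\hat\pi_1$ sums to one for every $p$. Then Lemma 1 applies to $h=\ell+\ell_0-\ell_1$ and produces $M_2$. This gives the first main result.

**Theorem 1.** *Let $M_0$ have a unique MLE. A model $M_1$ has an exact complement relative to $M_0$ if and only if it has a unique MLE and*

$$\sum_{i=1}^N p_i\,\frac{\hat\pi_{0i}(p)}{\hat\pi_{1i}(p)}=1 \tag{4}$$

*for all $p\in\Delta$. The complement and its unique MLE are then*

$$M_2=\{p\in\Delta:\hat\pi_1(p)=\hat\pi_0(p)\},\qquad \hat\pi_2=\frac{p\,\hat\pi_0}{\hat\pi_1}. \tag{5}$$

For instance, the likelihood equations of a linear model $M_1$ give $\sum_ip_i\pi_i/\hat\pi_{1i}=1$ for all $\pi\in M_1$. Hence every linear model containing $M_0$ has an exact complement.

### 2.2 Regular models

Theorem 1 assumes global knowledge of the MLE. We now show that, for the usual kind of model, a local condition suffices.

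A model is *regular* if it is a connected real-analytic submanifold of $\Delta$. Put $\langle x,y\rangle_\pi=\sum_i\pi_ix_iy_i$. Let $\mathcal T_\pi M$ be the space of scores $d\log\pi$ of $M$ at $\pi$. Let $\mathcal N_\pi M$ be its orthogonal complement among the functions with mean zero under $\pi$. The dimension of this *normal space* is the df of $M$. The solutions of the likelihood equations form the set

$$\Lambda(M)=\{(p,\pi)\in\Delta\times M:\ p=\pi(1+x),\ x\in\mathcal N_\pi M\}.$$

This is a closed, connected, analytic submanifold of $\Delta\times(0,\infty)^N$ of dimension $N-1$.

In a local parameter $\theta$, let $D=\partial\log\pi/\partial\theta^\top$, and let $J$ be the observed information, that is, minus the Hessian of $p\cdot\log\pi(\theta)$. The tangent space of $\Lambda(M)$ is given by $D^\top dp=J\,d\theta$. Hence the projection $(p,\pi)\mapsto p$ is a local diffeomorphism exactly where $J$ is nonsingular, and there

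$$d\log\pi=DJ^{-1}D^\top dp. \tag{6}$$

At $p=\pi$, the matrix $J$ is the Fisher information. Consequently, for $p$ near a point of $M$, the MLE is unique, is analytic in $p$, and is the only nearby solution of the likelihood equations.

Let $M_0$ be linear or log-linear. By strict concavity, its likelihood equations have exactly one solution, which is analytic on all of $\Delta$. So each $p\in\Delta$ is uniquely and analytically written as $q(1+x)$ with $q\in M_0$ and $x\in\mathcal N_qM_0$.

A *splitting* is an orthogonal decomposition $\mathcal N_qM_0=V_q\oplus W_q$ that depends analytically on $q\in M_0$. It defines two regular models,

$$M_V=\{q(1+v)\in\Delta:q\in M_0,\ v\in V_q\},\qquad M_W=\{q(1+w)\in\Delta:q\in M_0,\ w\in W_q\}.$$

Their normal spaces at $q\in M_0$ are $W_q$ and $V_q$, respectively.

Let $M_1\supset M_0$ be regular. Take the splitting with $W_q=\mathcal N_qM_1$, and put $M_2=M_W$. Assume only that (4) holds near one point $q^0\in M_0$.

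*Step 1: the product formula near $q^0$.* Put $h=\ell+\ell_0-\ell_1$ and $\Phi=\exp\nabla h=p\hat\pi_0/\hat\pi_1$, and let $H$ be the Hessian of $h$. Differentiating (4) gives $H\Phi=0$, and homogeneity gives $Hp=0$. Thus $\Phi$ is constant along the solutions of $z'=\Phi(z)-z$. The solution starting at $p$ therefore runs along the segment to $\Phi(p)$, and $\Phi(\Phi(p))=\Phi(p)$ for $p$ near $q^0$.

Near $q^0$, the equation $\Phi(p)=p$ means that $\hat\pi_0(p)$ solves the likelihood equations of $M_1$, that is, $p\in M_2$. So $\Phi$ is a local retraction onto $M_2$, and hence a submersion onto $M_2$ near $q^0$. Since $p\cdot d\log\Phi=p^\top H\,dp=0$, the point $\Phi(p)$ solves the likelihood equations of $M_2$. Therefore $\Phi=\hat\pi_2$ near $q^0$.

*Step 2: continuation.* The map

$$\iota(p,\pi)=(p,\ p\hat\pi_0(p)/\pi)$$

is an analytic involution of $\Delta\times(0,\infty)^N$. By Step 1, the manifolds $\iota(\Lambda(M_1))$ and $\Lambda(M_2)$ share a nonempty open set. They are closed, connected and analytic, so they coincide.

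In particular, $p\hat\pi_0/\pi$ is a probability vector at every point of $\Lambda(M_1)$. This gives $\pi\ge p\hat\pi_0(p)$ cell by cell, so the projection $\Lambda(M_1)\to\Delta$ is proper.

*Step 3: uniqueness of the solutions.* Identify $\Lambda(M_1)$ with $\Lambda(M_2)$ by $\iota$. Let $U$ be the set on which both observed informations $J_1$ and $J_2$ are positive definite. It is open and contains $(q^0,q^0)$. On $U$, differentiating $\log\pi_1+\log\pi_2=\nabla(\ell+\ell_0)$ and using (6) gives

$$D_1J_1^{-1}D_1^\top+D_2J_2^{-1}D_2^\top=\nabla^2(\ell+\ell_0).$$

The right side is continuous on $\Delta$, and both terms on the left are positive semidefinite. Since $D_1$ and $D_2$ have full column rank, $J_1^{-1}$ and $J_2^{-1}$ stay bounded as a limit point of $U$ is approached. Thus $U$ is closed, and $U=\Lambda(M_1)$.

The projection is now a proper local diffeomorphism from a connected manifold to the convex set $\Delta$, so it is a diffeomorphism. The likelihood equations of each model therefore have exactly one solution, which must be the MLE. Step 2 gives $\hat\pi_1\hat\pi_2=p\hat\pi_0$ on all of $\Delta$, and (1) follows.

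Finally, $p\in M_1$ if and only if $\hat\pi_2(p)=\hat\pi_0(p)$. Because $\mathcal N_qM_2=V_q$, this means $p\in M_V$. We summarize the argument as follows.

**Theorem 2.** *Let $M_0$ be linear or log-linear, and let $M_1\supset M_0$ be regular. Then $M_1$ has an exact complement if and only if (4) holds in a neighborhood of one point of $M_0$. In that case $M_1=M_V$ and its complement is $M_W$, for the splitting with $W_q=\mathcal N_qM_1$. Their df add to that of $M_0$, and the likelihood equations of each have exactly one solution for every positive table.*

This separates exact from asymptotic separability. Let $M_1,M_2\supset M_0$ be regular, and let $R_n$ be the difference of the two sides of (1) for a sample of size $n$ from $q^0\in M_0$. Then $R_n/n$ is an analytic function of the sample proportions near $q^0$.

If this function is identically zero, then (4) holds near $q^0$, and $M_2$ agrees with $M_W$ there and hence everywhere. Otherwise, let $k$ be the degree of its first nonzero Taylor term. Then $n^{k/2-1}R_n$ converges in law to a nonzero polynomial in a normal vector. Hence, *if $R_n=o_p(n^{-m})$ for every $m$ at a single null distribution, then (1) holds for every table.*

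## 3 Necessary and sufficient condition for exact separation of the S model

### 3.1 A differential equation

Let the cells be partitioned into orbits $A_1,\dots,A_K$, and let $M_0={\rm S}=\{\pi:\pi=\bar\pi\}$. The arguments apply to any partition. We have $\hat\pi_0=\bar p$. The normal space of S is $\mathcal N=\{x:\bar x=0\}$ at every point. The score space $\mathcal T_q$ consists of the functions that are constant on orbits and have mean zero under $q$.

Fix a splitting, and use the orbit totals $t_k=\sum_{i\in A_k}q_i$ as coordinates. Extend $v\in V_q$ and $w\in W_q$ to local sections that are homogeneous of degree zero in $t$. Let $\alpha$ and $\beta$ be the functions whose values on $A_k$ are

$$\alpha_k=\Big\langle\frac{\partial v}{\partial t_k},w\Big\rangle_q,\qquad \beta_k=\Big\langle v,\frac{\partial w}{\partial t_k}\Big\rangle_q.$$

By Euler's identity, $\alpha,\beta\in\mathcal T_q$. Differentiating $\langle v,w\rangle_q=0$ gives

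$$\alpha+\beta=-\overline{vw}. \tag{7}$$

It follows that $\alpha$ and $\beta$ do not depend on the extensions and are bilinear in $(v,w)$.

We compute the normal space of $M_V$ at $\pi=q(1+v)$. It is the annihilator, for the dot product, of the tangent space of the cone over $M_V$. That tangent space is spanned by the vectors

$$qv'\quad(v'\in V_q),\qquad \frac{1_{A_k}(1+v)}{\#A_k}+q\frac{\partial v}{\partial t_k}\quad(k=1,\dots,K).$$

The function $x=w+\beta$ annihilates the vectors of the first kind. Its product with the $k$th vector of the second kind is $(\overline{vw})_k+\beta_k+\alpha_k$, which is zero by (7). By dimension, these functions make up the normal space as $w$ ranges over $W_q$.

Thus $\pi$ solves the likelihood equations exactly for the tables $p=q(1+v)(1+\beta+w)$. By (7), $\bar p=q(1-\alpha)$. Hence

$$\frac{p\bar p}{\pi}=q(1-\alpha)(1+\beta+w), \tag{8}$$

and the entries of this vector sum to $1-\langle\alpha,\beta\rangle_q$. If $\langle\alpha,\beta\rangle_q$ vanishes for small $v$ and $w$, it vanishes for all of them by bilinearity. Theorems 1 and 2 now give the following characterization.

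**Theorem 3.** *A regular model has an exact complement relative to S if and only if it equals $M_V$ for a splitting that satisfies*

$$\sum_{k=1}^Kt_k\Big\langle\frac{\partial v}{\partial t_k},w\Big\rangle_q\Big\langle v,\frac{\partial w}{\partial t_k}\Big\rangle_q=0\qquad(q\in{\rm S},\ v\in V_q,\ w\in W_q). \tag{9}$$

*Its complement is then $M_W$.*

Many asymmetry models restrict only the conditional probabilities within orbits. For a regular model of this kind, $V_q$ cannot depend on $q$. So it has an exact complement if and only if it contains S and its restrictions are linear in those conditional probabilities.

### 3.2 Solution in closed form

We first construct a family of exact decompositions. Fix $q^0\in{\rm S}$. Let $\mathcal U$ and $\mathcal U'$ be orthogonal complements in the space of functions with mean zero under $q^0$. Then every $p\in\Delta$ factors uniquely as

$$p=q^0(1+x)(1+x'),\qquad x\in\mathcal U,\ x'\in\mathcal U', \tag{10}$$

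with positive factors, and every such product lies in $\Delta$.

Indeed, $p\cdot\log(1+x)$ is strictly concave on the bounded set $\{x\in\mathcal U:x>-1\}$ and tends to $-\infty$ at its boundary. It has one critical point, which is analytic in $p$. The critical equations say exactly that $p/\{q^0(1+x)\}-1\in\mathcal U'$. This is a case of the convex duality in Csiszár et al. (1990) and Mykland (1995).

Choose decompositions $\mathcal T_{q^0}=\mathcal A\oplus\mathcal B$ and $\mathcal N=V^0\oplus W^0$, both orthogonal under $q^0$. Define

$$M_1=\{q^0(1+b)(1+a+v)\},\qquad M_2=\{q^0(1+a)(1+b+w)\}, \tag{11}$$

where $a\in\mathcal A$, $b\in\mathcal B$, $v\in V^0$, $w\in W^0$, and all factors are positive. Write $\varphi(\mathcal U)=\max_{x\in\mathcal U}p\cdot\log(1+x)$. Apply (10) both to the cells and to the orbits. Apart from the common term $p\cdot\log q^0$, we obtain

$$\begin{aligned}\ell&=\varphi(\mathcal A+V^0)+\varphi(\mathcal B+W^0),&\qquad \ell_0&=\varphi(\mathcal A)+\varphi(\mathcal B),\\ \ell_1&=\varphi(\mathcal A+V^0)+\varphi(\mathcal B),&\ell_2&=\varphi(\mathcal A)+\varphi(\mathcal B+W^0).\end{aligned}$$

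So (1) holds. At $q=q^0(1+a)(1+b)$, the corresponding splitting is

$$V_q=V^0/(1+a),\qquad W_q=W^0/(1+b). \tag{12}$$

We now prove the converse under the following condition.

**(C)** *The space $W_{q^0}$ is nonzero, and none of its nonzero elements vanishes on a whole orbit.*

Let a splitting satisfy (9) and (C). Condition (C) persists at all $q$ near $q^0$. Fix such a $q$ and a basis $w_1,\dots,w_d$ of $W_q$. These functions are linearly independent on each orbit. Therefore, given $y_1,\dots,y_d\in\mathcal T_q$, we can combine them orbit by orbit to obtain $v\in\mathcal N$ with $\overline{vw_j}=y_j$ for all $j$. Since each $y_j$ has mean zero, $v\in V_q$.

By (7) and (9),

$$\|\alpha\|_q^2+\|\beta\|_q^2=\|\beta-\alpha\|_q^2=\|\overline{vw}\|_q^2. \tag{13}$$

Hence, for each $w\ne0$, there is a unique linear map $B_w$ of $\mathcal T_q$ with $\beta=B_w(\overline{vw})$. Rescaling $w$ does not change $B_w$. For independent $w_1$ and $w_2$, bilinearity gives

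$$B_{w_1+w_2}(y_1+y_2)=B_{w_1}y_1+B_{w_2}y_2$$

for all $y_1$ and $y_2$. So $B_w$ does not depend on $w$, and $\alpha$ and $\beta$ are linear functions $\alpha(y)$ and $\beta(y)$ of $y=\overline{vw}$ alone.

By (13), the map $y\mapsto\beta(y)-\alpha(y)$ is an isometry of $\mathcal T_q$. Thus

$$q[y]=q\{1-\alpha(y)\}\{1+\beta(y)\}$$

parametrizes a neighborhood of $q$ in S. The vector (8) is an MLE under $M_W$, and it equals $q[y]\{1+w/(1+\beta(y))\}$. Taking $w$ to be a small multiple of each $w_j$ in turn, we find that

$$W_{q[y]}=W_q/\{1+\beta(y)\}\qquad\text{for small }y. \tag{14}$$

From now on, let $\alpha(\cdot)$ and $\beta(\cdot)$ refer to the base point $q^0$. Put $q'=q^0[y]$ and $q''=q^0[y']$, where $y$ is small and $y'$ is close to $y$. The same construction at $q'$ gives $\tilde\alpha,\tilde\beta\in\mathcal T_{q'}$ such that

$$q''=q'(1-\tilde\alpha)(1+\tilde\beta),\qquad W_{q''}=W_{q'}/(1+\tilde\beta).$$

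Comparing with (14), we see that multiplication by the symmetric function

$$c=\frac{1+\beta(y')}{\{1+\beta(y)\}(1+\tilde\beta)}$$

preserves $W_{q^0}$. This operator is self-adjoint, so it has an eigenvector in $W_{q^0}$. By (C), $c$ is constant. Consequently,

$$\frac{1+\beta(y')}{1+\beta(y)}=c(1+\tilde\beta),\qquad \frac{1-\alpha(y')}{1-\alpha(y)}=\frac{1-\tilde\alpha}{c}.$$

Put $\omega=\langle\alpha(y),\beta(y')\rangle_{q^0}$. Polarization of (9) gives $\langle\alpha(y'),\beta(y)\rangle_{q^0}=-\omega$. Taking means under $q'$ in the last display yields

$$1-\omega=c,\qquad 1+\omega=1/c.$$

Therefore $\omega=0$, and by bilinearity this holds for all $y$ and $y'$.

The ranges $\mathcal A$ of $\alpha$ and $\mathcal B$ of $\beta$ are thus orthogonal. They span $\mathcal T_{q^0}$ by (7). Equation (14) shows that the splitting agrees with (12) near $q^0$, and analyticity extends the agreement to all of S. This proves the next theorem.

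**Theorem 4.** *Every pair (11) satisfies (1) with $M_0={\rm S}$. Conversely, let $M_1\supset{\rm S}$ be a regular model whose normal space $W^0$ at some $q^0\in{\rm S}$ satisfies (C). If $M_1$ has an exact complement $M_2$, then the pair has the form (11) for some subspace $\mathcal B\subset\mathcal T_{q^0}$.*

The models S, ME, OQS and POQS depend only on the conditional distribution outside the diagonal cells $(j,\dots,j)$. For models of this kind, those cells can be deleted without changing $G^2$. After the deletion, $W^{\rm ME}$ satisfies (C) for all $r,T\ge2$. To see this, suppose that $\sum_s\gamma_su_{i_s}$ vanishes on an orbit containing categories $j\ne k$. Placing these in positions $s$ and $s'$ and exchanging them gives $(\gamma_s-\gamma_{s'})(u_j-u_k)=0$, so that $\gamma=0$.

Among models that ignore the diagonal, Theorem 4 therefore lists all exact decompositions in which one component is regular and tangent to ME at some symmetric distribution. The choice $\mathcal B=\{0\}$ gives ME and POQS, as in Table 1. The opposite choice $\mathcal A=\{0\}$ pairs moment equality for the standardized table $q^0\pi/\bar\pi$ with the linear model $\pi-\bar\pi\in q^0W^{\rm ME}$.

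## 4 Partition of the goodness-of-fit statistic into single degrees of freedom

Fix $q\in\Delta$. Let $M_1,\dots,M_{N-1}$ be regular models with one df each and with intersection $\{q\}$. We call them an *order-free partition* if

$$G^2\Big(\bigcap_{j\in E}M_j\Big)=\sum_{j\in E}G^2(M_j) \tag{15}$$

for every index set $E$ and every table. The statistic for each hypothesis is then unchanged by assuming any of the others.

A *tree of scores* is constructed as follows. Choose a nonconstant real function $u$ on the set of all cells. Repeat this within each level set of $u$ that has more than one cell, and continue until only single cells remain.

Consider a node $B$ whose score $u$ takes $m$ values. For $\pi\in\Delta$, the equation

$$\sum_{i\in B}\frac{\pi_i}{u_i-\lambda}=0 \tag{16}$$

has exactly $m-1$ roots $\lambda_j(\pi)$, one between each pair of consecutive scores. The whole tree has $N-1$ roots. To each we attach the hypothesis $\lambda_j(\pi)=\lambda_j(q)$. This is the linear model

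$$M_j=\{\pi:\pi\cdot v_j=0\},\qquad v_j=\frac{1_B}{u-\lambda_j(q)}. \tag{17}$$

We verify (15) for these models. For $j\ne k$,

$$v_jv_k\in\operatorname{span}(v_j,v_k). \tag{18}$$

For roots at the same node, this is a partial fraction identity. For different nodes, either the supports are disjoint or one function is constant on the support of the other. The $v_j$ have mean zero under $q$, so (18) also shows that they are orthogonal.

Taking residues in (16), the conditional probability given $B$ of the level set with score $a$ is

$$\frac{\prod_j\{\lambda_j(\pi)-a\}}{\prod_{a'\ne a}(a'-a)},$$

where $a'$ runs over the other scores at the node. Divide this expression for $p$ by the one for $q$, and multiply down the tree. With $\theta_j=\lambda_j(q)-\lambda_j(p)$, we obtain

$$p=q\prod_{j=1}^{N-1}(1+\theta_jv_j),$$

and every factor is positive.

Put $\pi=q\prod_{j\notin E}(1+\theta_jv_j)$. By (18), $\pi/q-1$ is a linear combination of the $v_j$ with $j\notin E$, so $\pi\in\bigcap_{j\in E}M_j$. Also, $p/\pi-1$ is a linear combination of the $v_j$ with $j\in E$. Hence $\pi$ is the MLE under this intersection, and (15) follows.

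Conversely, consider any order-free partition. Relative to $\{q\}$, the model $M_j$ is the exact complement of the intersection of the others. By (5), it is the set of $p$ whose MLE under that intersection is $q$, and this set is convex. A convex regular model is linear, because it is open and closed in the intersection of its affine hull with $\Delta$. Thus $M_j=\{\pi:\pi\cdot v_j=0\}$, where the $v_j$ have mean zero under $q$ and are linearly independent.

The likelihood equations give $p/\hat\pi_j=1+\theta_jv_j$, with $\theta_j\ne0$ for $p\notin M_j$. Apply (5) to $M_j$ and $M_k$ relative to their intersection. It shows that $(1+\theta_jv_j)(1+\theta_kv_k)-1$ lies in the span of $v_j$ and $v_k$. So (18) holds, say $v_jv_k=cv_j+c'v_k$. Let $B_j$ be the support of $v_j$. Up to exchanging $j$ and $k$, there are three cases.

1. If $c=c'=0$, then $B_j$ and $B_k$ are disjoint.
2. If $c\ne0=c'$, then $v_k=c$ on $B_j$. Since $v_k$ takes both signs, $B_j$ is a proper subset of $B_k$.
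3. If $cc'\ne0$, then $B_j=B_k$, and $c/v_k+c'/v_j=1$ on this set.

On each support $B$, put $u=1/v_j$ for one $j$ with $B_j=B$. By case 3, every $v_k$ with support $B$ is proportional to $1_B/(u-\lambda)$ for some $\lambda$. Its mean is zero, so $\lambda$ solves (16) with $\pi=q$. If $u$ takes $m$ values, there are at most $m-1$ such indices $k$. By case 2, every support properly contained in $B$ lies in a level set of $u$.

Let $\nu(B)$ be the number of indices $j$ with $B_j\subset B$. We show by induction that $\nu(B)\le\#B-1$ for every nonempty set $B$. This is clear for a single cell. If $B$ is a support with level sets $C_1,\dots,C_m$, then

$$\nu(B)\le(m-1)+\sum_{l=1}^m(\#C_l-1)=\#B-1.$$

If $\#B\ge2$ and $B$ is not a support, then the maximal supports inside $B$ are disjoint proper subsets, and $\nu(B)\le\#B-2$.

For the set of all cells, $\nu=N-1$. Equality must therefore hold at every stage. The set of all cells is a support, every root of (16) occurs, and every level set with more than one cell is again a support. We have obtained the following classification.

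**Theorem 5.** *The order-free partitions for a specified distribution $q$ are exactly the families (17) arising from trees of scores. For a positive table with proportions $p$, the component belonging to the root $\lambda_j$ at the node $B$ is*

$$G^2(M_j)=2\sum_{i\in B}n_i\log\frac{u_i-\lambda_j(p)}{u_i-\lambda_j(q)}. \tag{19}$$

Two-valued scores give the nested binomial partitions of Irwin and Lancaster. A single strictly increasing score gives one component for each cut between adjacent ordinal categories, without pooling any cells.

The roots of (16) are the classical elliptic coordinates of $\sqrt\pi$ on the sphere. The same trees classify the orthogonal coordinate systems on the sphere that permit separation of variables (Kalnins and Miller, 1986; Schöbel and Veselov, 2015). Related rigidity results were obtained for confocal coordinates by Bobenko et al. (2020) and for products of linear codes by Mirandola and Zémor (2015).

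## 5 Examples

### 5.1 Example 1

Condition (C) cannot be dropped from Theorem 4. Consider the full $3\times3$ table. Let $t_1,t_2,t_3$ be the sums $\pi_{ij}+\pi_{ji}$, and $d_1,d_2,d_3$ the differences $\pi_{ij}-\pi_{ji}$, for $(i,j)=(1,2),(1,3),(2,3)$. Let $t_4,t_5,t_6$ be the diagonal probabilities.

Take any analytic function $\delta$ on $(0,\infty)^3$ that is homogeneous of degree one and has a gradient of length one. Evaluate it at $(\sqrt{t_4},\sqrt{t_5},\sqrt{t_6})$, and put

$$R=\sqrt{\delta^2+t_1+t_2+t_3},\qquad g=(R+\delta)^2.$$

Define

$$M_1:\ d_2+d_3=\frac{g\,d_1}{t_1},\qquad\quad M_2:\ \frac{d_2}{t_2}=\frac{d_3}{t_3}=-\frac{d_1}{g}.$$

Identify an antisymmetric table with its three upper entries. These models are then $M_V$ and $M_W$, where $W_q$ is spanned by $w=(-g/t_1,1,1)$. For $v\in V_q$, put $\gamma=gv_1=t_2v_2+t_3v_3$. With $L_k=\partial\log g/\partial t_k$, we have

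$$\beta_k=-\gamma\big(L_k-1_{\{k=1\}}/t_1\big),\qquad \alpha_k=\gamma L_k-v_k1_{\{k=2,3\}}.$$

Direct differentiation gives $L_1=L_2=L_3=1/\{R(R+\delta)\}$ and $\sum_{k>3}t_kL_k^2=1/R^2$. Hence $\sum_kt_kL_k^2=2L_1$, and

$$\langle\alpha,\beta\rangle_q=-\gamma^2\Big(\sum_kt_kL_k^2-2L_1\Big)=0.$$

By Theorem 3, $G^2({\rm S})=G^2(M_1)+G^2(M_2)$ for every table.

The simplest choice is $\delta=\sqrt{\pi_{11}}$. One may also take the distance to any closed convex cone that contains $(1,1,0)$, lies in the half-space with nonpositive third coordinate, and has an analytic boundary away from its vertex. Thus the exact decompositions of S form an infinite-dimensional family once the diagonal is allowed to enter.

### 5.2 Example 2

The marginal cumulative logistic (ML) model states that the cumulative logits of the $T$ margins differ by constants. MH is the intersection of ML and ME, and Okahara and Tahata (2024) left open whether these two models are separable. For $r\ge3$ they are not, even asymptotically.

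Under $q\in{\rm MH}$, each statistic converges to the squared length of the projection of a standard normal vector on the corresponding normal space. Asymptotic separability therefore requires the normal spaces of ML and ME to be orthogonal. Let $F_k$ be the common cumulative probabilities, and put $z_k=1_{\{i_1\le k\}}-1_{\{i_2\le k\}}$. The two normal spaces contain, respectively,

$$\frac{z_1}{F_1(1-F_1)}-\frac{z_2}{F_2(1-F_2)}\qquad\text{and}\qquad x=u_{i_1}-u_{i_2}.$$

Both $\langle x,z_1\rangle_q$ and $\langle x,z_2\rangle_q$ are negative. Moving mass from the cell $(3,\dots,3)$ to the cell $(2,\dots,2)$ preserves MH, these two numbers and $F_1$, but changes $F_2$. By analyticity, orthogonality fails for almost every $q\in{\rm MH}$.

By Theorems 1 and 2, the unique model that does partition $G^2({\rm MH})$ exactly with ME is

$$\pi=q(1+w),\qquad q\in{\rm MH},\ w\in W^{\rm ME}.$$

### 5.3 Example 3

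In the crossover study of Table 1, the responses to the high dose were no, moderate and complete relief, with frequencies $(17,33,36)$. As a numerical illustration of Theorem 5, take the uniform null distribution and the scores $(-1,0,1)$.

The null roots are $-1/\sqrt3$ and $1/\sqrt3$. The sample roots solve $86\lambda^2+19\lambda-33=0$, and are $-0.7397$ and $0.5188$. Formula (19) gives the components $6.93$ and $1.00$, whose sum is the overall statistic $7.93$ on two df. Most of the departure belongs to the component for the cut between no relief and moderate relief.

## 6 Concluding remarks with discussions

Theorem 1 decides whether a model has an exact complement and constructs the complement when it exists. Theorem 2 reduces the question for regular models to a neighborhood of one null distribution. Theorems 3 and 4 describe the resulting decompositions of complete symmetry, and Theorem 5 lists the order-free partitions for a specified distribution.

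Condition (4) also accounts for the product relation of Draisma and Rodriguez (2014), in which $M_0$ is the independence model. At a matrix $\pi$ of fixed rank, the likelihood equations are $p=\pi(1+x)$, where the matrix products $x\pi^\top$ and $x^\top\pi$ vanish. Thus $p$ and $\pi$ have the same margins, and

$$\sum_ip_i\frac{\hat\pi_{0i}}{\pi_i}=1+(\pi\boldsymbol 1)^\top x\,(\pi^\top\boldsymbol 1)=1$$

at every solution. Models of intermediate rank are singular along the independence model, so Theorem 2 does not apply to them. Their duality pairs solutions of the likelihood equations, but it need not pair the global maxima.

Two questions are not settled here. When (C) fails, equation (9) remains necessary and sufficient, but we have not solved it in closed form. Example 1 shows that a general solution must involve arbitrary functions. Also, Theorem 5 concerns a specified null distribution, and the classification of order-free partitions for a composite model such as independence remains open.
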